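\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\gc}{\gamma_c}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{How Many Local States Does a Backbone Need?\\
Worst-Case Limits of Local Models for Connected Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Habibulla and Zhou replaced the global constraint of the minimum connected dominating set problem by local constraints with five states. We determine how accurate such a replacement can be in the worst case. We consider all models with $q$ states per half-edge and symmetric local weights that depend on the graph only through vertex degrees. The distortion of a model measures the multiplicative spread of its ground-state energy around the true optimum when the optimum is large. For non-negative weights and $q\ge 12$, the smallest distortion on connected simple graphs is exactly $q/(q-2)$, and a model of flows modulo $q-2$ attains it. Even complex weights cannot go below $1+2/(q+2)$. On graphs of girth at least $g$, three states give distortion at most $1+2/g$, and no non-negative $q$-state model beats $1+2/(g+q-1)$. Two states fail at every girth, even for maximum degree four and complex weights. Three is therefore the least number of states that gives the correct backbone density on all locally tree-like graphs.
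\end{abstract}

\maketitle

\section{Introduction}

The cavity method applies to models with local interactions, so a global constraint has to be rewritten before the method can be used. Depth variables do this for Steiner trees~\cite{Bayati}, and pointer variables do it for feedback vertex sets~\cite{Zhou}. The number of states sent along an edge governs the cost of the resulting message-passing algorithm, and it is natural to ask how much accuracy a given number of states can buy.

We study this question for connected dominating sets. A vertex set of a connected graph $G$ is dominating if every other vertex has a neighbor in it. If it also induces a connected subgraph we call it a backbone, and $\gc(G)$ denotes the minimum size of a backbone. Habibulla and Zhou~\cite{HZ} built a local model of this problem with five coarse-grained states and applied it to random graphs. Their rules encourage connectivity without enforcing it. This leaves open whether fewer states would do, and whether better rules or more states would remove the error.

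The closest earlier lower bounds that we know come from distributed computing. Verifying a spanning tree exactly needs labels of logarithmic length, as is shown by cutting and regluing edges with equal labels~\cite{KKP,GS}. Approximate verification was introduced in Ref.~\cite{CPP}, and Ref.~\cite{CLT} asks about the trade-off between accuracy and label size for a different quantity, the vertex connectivity. For backbones there are lower bounds on the number of communication rounds~\cite{KMW}. These do not constrain ground states, which are optimized globally. On the positive side, the ordinary domination number determines $\gc$ within a factor of three~\cite{DM}. We know of no earlier result relating the number of states to the attainable accuracy for $\gc$.

Here we find this relation, exactly for non-negative weights with $q\ge12$ states, and within four states for complex weights. Section~\ref{sec:models} defines the models and summarizes the results, and Sec.~\ref{sec:two} gives two constructions. Section~\ref{sec:beads} introduces the graphs behind all our lower bounds. Sections~\ref{sec:girth} and~\ref{sec:general} treat graphs of large girth and general graphs. Two of the proofs are given in the appendices.

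\section{Local models of the minimum backbone problem}
\label{sec:models}

We use the language of vertex models~\cite{HJ}. A \emph{configuration} assigns to each half-edge a state from a set $S$ of size $q$. Let $s_{ij}$ be the state at the end $i$ of the edge $(i,j)$. A \emph{$q$-state local model} consists of a symmetric edge weight $J(s,s')$ and, for each degree $d$, a vertex weight $W_d(s_1,\dots,s_d)$ that is symmetric in its arguments. Its partition function is
\begin{equation}
Z(G)=\sum_{\{s_{ij}\}}\ \prod_{i}W_{d_i}\bigl(s_{ij}:j\in\partial i\bigr)\prod_{(i,j)\in G}J(s_{ij},s_{ji}) .
\end{equation}
Each weight is a finite sum of terms $c\,e^{-\beta\epsilon}$, where $\beta$ is the inverse temperature, $c$ is complex and $\epsilon$ is real. The ground-state energy is
\begin{equation}
E(G)=-\lim_{\beta\to\infty}\beta^{-1}\ln|Z(G)| .
\end{equation}
This is the smallest exponent that survives in $Z(G)$, or $+\infty$ if $Z(G)\equiv0$.

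The model is \emph{non-negative} if all coefficients $c$ are non-negative. In that case the energy of a configuration is the sum of the smallest exponents of its local weights, and $E(G)$ is the least energy of a configuration. Signed and complex coefficients allow cancellations, such as those of inclusion--exclusion.

The model of Ref.~\cite{HZ} is a non-negative model with $S=\{0,1,2,3,4\}$. Its edge weight is $1$ on the pairs $\{0,0\}$, $\{1,3\}$, $\{3,3\}$, $\{2,4\}$ and zero otherwise. Three kinds of vertices have nonzero weight:
\begin{enumerate}
\item A normal empty vertex has states in $\{0,1\}$, at least two of them $1$, and weight $1$.
\item A critically empty vertex has one state $2$, all others $0$, and weight $1$.
\item An occupied vertex has one state $2$ (its pointer), all others in $\{3,4\}$ with at least one $4$, and weight $e^{-\beta}$.
\end{enumerate}

For a model and a class of connected simple graphs, put
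\begin{equation}
a_-=\liminf\frac{E(G)}{\gc(G)},\qquad a_+=\limsup\frac{E(G)}{\gc(G)},
\end{equation}
where $\gc(G)\to\infty$ within the class. The \emph{distortion} is $a_+/a_-$ if $0<a_-\le a_+<\infty$, and is infinite otherwise. It is unaffected by the unit of energy and by errors of size $o(\gc)$. In proving lower bounds we may always assume that it is finite. Table~\ref{tab:results} collects our results.

\begin{table}[h]
\caption{Bounds on the smallest distortion of a $q$-state local model. All graphs are connected and simple. All upper bounds are given by non-negative models.}
\label{tab:results}
\begin{ruledtabular}
\begin{tabular}{lllll}
graphs & weights & states & lower bound & upper bound\\ \hline
all & non-negative & $q\ge12$ & $1+2/(q-2)$ & $1+2/(q-2)$\\
all & complex & $q\ge3$ & $1+2/(q+2)$ & $1+2/(q-2)$\\
degree $\le4$ & non-negative & $q\ge4$ & $1+2/q$ & $1+2/(q-2)$\\
girth $\ge g$ & non-negative & $q\ge3$ & $1+2/(g+q-1)$ & $1+2/\max(g,q-2)$\\
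girth $\ge g$ & complex & $q\le2$ & $\infty$ & \\
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Two spin models}
\label{sec:two}

Let $\Gamma$ be a dominating set of a connected graph, and let $\Gamma$ induce $c$ components. If $c>1$, the two closest components are at distance at most three. Joining them repeatedly gives the classical bound~\cite{DM}
\begin{equation}
\gc(G)\le|\Gamma|+2(c-1).
\label{eq:join}
\end{equation}
In both models below, unlisted weights are zero.

The \emph{pointer model} is a reduced form of the constructions in Refs.~\cite{Zhou,HZ}. Its states are $0,\uparrow,\downarrow$, and $J(0,0)=J(\uparrow,\downarrow)=1$. A vertex with exactly one $\uparrow$ is empty, with weight $1$, if it has no $\downarrow$. It is occupied, with weight $e^{-\beta}$, if it has some $\downarrow$. A vertex with no $\uparrow$ is an occupied \emph{root} and has weight $e^{-3\beta}$.

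\begin{proposition}
\label{prop:pointer}
Let $G$ be a connected simple graph of girth at least $g$, and let $\nu$ be its largest number of vertex-disjoint cycles. The pointer model satisfies
\begin{equation}
\max\Bigl\{\frac{g}{g+2}\,\gc(G),\ \gc(G)-2\nu\Bigr\}\le E(G)\le\gc(G)+2 .
\end{equation}
\end{proposition}

\begin{proof}
Take a rooted spanning tree of a minimum backbone and attach all other vertices as leaves. Put $\uparrow$ on each half-edge leading to a parent, $\downarrow$ opposite it, and $0$ elsewhere. The energy is at most $\gc+2$.

Conversely, a configuration of nonzero weight with occupied set $\Gamma$ and $r$ roots has energy $|\Gamma|+2r$. Every $\uparrow$ points to an occupied vertex, so $\Gamma$ is dominating. Following pointers shows that each component of $\Gamma$ contains a root or a cycle. Hence $c\le r+\min(\nu,|\Gamma|/g)$, and Eq.~(\ref{eq:join}) applies.
\end{proof}

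Call a sequence of connected $N$-vertex graphs \emph{locally tree-like} if it has $o(N)$ cycles of each fixed length. Then $\nu=o(N)$, so three states already give $E=\gc+o(N)$.

The \emph{flow model} needs no assumption on cycles. It takes the single-commodity flow constraint of integer programming~\cite{GG} and reduces it modulo $m=q-2\ge1$. Its states are $\mathbb Z_m\cup\{\uparrow,\downarrow\}$, with $J(\uparrow,\downarrow)=1$ and $J(s,-s)=1$ for $s\in\mathbb Z_m$. A vertex with one $\uparrow$ and all other states $0$ is empty and has weight $1$. A vertex with no $\uparrow$ is occupied. Its weight is $e^{-\beta}$ if its $\mathbb Z_m$-valued states sum to $1$. Otherwise it is a root and has weight $e^{-3\beta}$.

\begin{proposition}
\label{prop:flow}
For $q\ge3$ and every connected simple graph, the flow model satisfies
\begin{equation}
\frac{q-2}{q}\,\gc(G)\le E(G)\le\gc(G)+2 .
\end{equation}
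\end{proposition}

\begin{proof}
Take a rooted spanning tree of a minimum backbone. Give the half-edge from a backbone vertex to its parent the size of that vertex's subtree modulo $m$, and give the opposite half-edge the negative value. Let each vertex outside the backbone point to a neighbor in it, and put $0$ on all other edges. The states sum to $1$ at every backbone vertex except possibly one, so the energy is at most $\gc+2$.

Conversely, take a configuration of nonzero weight with occupied set $\Gamma$ and $r$ roots. Only occupied vertices carry $\downarrow$, so $\Gamma$ is dominating. Add up the $\mathbb Z_m$-valued states over one component of $\Gamma$. Internal edges cancel, and half-edges leading out of the component carry $0$ or $\downarrow$, so the sum is zero. A component without a root therefore has size divisible by $m$. Thus $c\le r+|\Gamma|/m$, and Eq.~(\ref{eq:join}) gives $\gc\le(1+2/m)(|\Gamma|+2r)$.
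\end{proof}

\section{Bead graphs}
\label{sec:beads}

A \emph{bead} is a vertex with one pendant leaf attached. A \emph{$j$-thread} is a path between two beads, possibly equal, with $j$ internal vertices of degree two. A \emph{bead graph} consists of beads and threads. In intermediate steps it may be disconnected or have loops and multiple edges. A thread is \emph{short} if $j\le1$ and \emph{long} otherwise.

For a bead graph $H$, let $n(H)$ be the number of beads. Let $c_0$ count the components formed by the beads and the $0$-threads. Let $c_1$ count the components formed by the beads and the short threads; we call these components \emph{clusters}. With $x_+=\max(x,0)$, define
\begin{equation}
\Phi(H)=n(H)+c_0+c_1+\sum_{\text{threads}}(j-2)_+ .
\end{equation}
This quantity is additive over the components of $H$.

\begin{lemma}
\label{lem:bead}
A connected simple bead graph with at least two beads has $\gc(H)=\Phi(H)-2$.
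\end{lemma}

\begin{proof}
Beads are cut vertices, so every backbone contains them, and leaves are not needed. The empty vertices of a thread must form an interval, by connectivity. This interval has at most two vertices, by domination. A $j$-thread therefore costs $(j-2)_+$ in any case, and occupying it fully costs a further $\min(j,2)$. The only remaining condition is that the fully occupied threads connect the beads. A minimum spanning tree for the weights $\min(j,2)$ costs $(c_0-c_1)+2(c_1-1)$.
\end{proof}

We use the regluing operation of Refs.~\cite{KKP,GS} in the following form. The \emph{tail state} of a directed edge $u\to v$ is the state of its half-edge at $u$. If $u\to v$ and $u'\to v'$ have equal tail states, a \emph{swap} replaces them by $u\to v'$ and $u'\to v$. Every half-edge keeps its vertex and its state. The vertex weights and the multiset of edge weights are unchanged, and so is the energy.

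A swap within a directed cycle splits it in two. Repeated swaps split it into cycles whose tail states are distinct, and which therefore have length at most $q$. In the other direction, swaps can join any number of copies of a cycle into one cycle.

The next lemma turns a rewired configuration into a lower bound. It is proved in Appendix~\ref{app:cover}.

\begin{lemma}
\label{lem:cover}
Let $g\ge3$. Let $H$ be a bead graph in which every cluster has girth at least $g$ and meets at least two ends of long threads. Consider a non-negative model on a class containing all connected graphs of girth at least $g$ whose maximum degree is at most that of $H$. Then every configuration on $H$ has energy at least $a_-\Phi(H)$.
\end{lemma}

\section{Graphs of large girth}
\label{sec:girth}

On graphs of girth at least $g$ the pointer model has distortion at most $1+2/g$. No fixed number of additional states improves the term $2/g$ asymptotically, as long as the weights are non-negative.

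\begin{theorem}
\label{thm:girth}
Let $g\ge3$ and $\Lambda=\max_{1\le\ell\le q}\ell\lceil g/\ell\rceil$. On connected graphs of girth at least $g$ and maximum degree at most four, every non-negative $q$-state model has distortion at least $1+2/\Lambda$. Here $\Lambda\le g+q-1$, and $\Lambda=q$ if $q\ge2g-2$.
\end{theorem}

\begin{proof}
A random cubic graph is Hamiltonian with probability tending to one~\cite{RW}, and has girth at least $g$ with probability bounded away from zero~\cite{Bollobas}. Take a graph with both properties and a large number $n$ of vertices. Make its vertices beads, its Hamilton cycle a directed cycle of $0$-threads, and its other edges $2$-threads. By Lemma~\ref{lem:bead} we have $\gc=n$, so there is a configuration of energy at most $(a_++o(1))n$.

Split the Hamilton cycle by swaps into cycles of length at most $q$, and take $g!$ copies of the resulting graph. For each of these cycles, of length $\ell$ say, join its copies in groups of $\lceil g/\ell\rceil$. We obtain a bead graph $H$ with the same energy per bead. Its clusters are cycles with lengths between $g$ and $\Lambda$, and each bead meets a long thread. Thus $\Phi(H)\ge(1+2/\Lambda)\,n(H)$, and Lemma~\ref{lem:cover} gives $a_+\ge(1+2/\Lambda)a_-$.

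Finally, $\ell\lceil g/\ell\rceil$ is at most $g+\ell-1$, and it equals $\ell$ when $\ell\ge g$.
\end{proof}

For example, every non-negative five-state model has distortion at least $7/5$ on simple graphs of maximum degree four.

Next we show that three states cannot be reduced to two. The tool is the standard rank bound for connection matrices of vertex models~\cite{Szegedy}.

\begin{theorem}
\label{thm:twostates}
Let $g\ge3$ and $\Delta\ge4$. On connected graphs of girth at least $g$ and maximum degree at most $\Delta$, every model with $q\le2$ has distortion at least $1+(\Delta-3)/40$, even with complex weights. Without a degree bound the distortion is infinite.
\end{theorem}

\begin{proof}
Start with a path of $2n$ beads. Add edges between its left and right halves one at a time, each joining two beads at current distance at least $g$, with at most $\Delta-3$ new edges per bead. Balls of radius $g$ have bounded size, so this process stops only after $k=(\Delta-3)n-O(1)$ edges.

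For $x,y\in\{0,1,2\}^k$, form $G_{xy}$ by turning the $p$th new edge into a thread with $x_p+(2-y_p)$ internal vertices. This graph lies in our class, and Lemma~\ref{lem:bead} gives
\begin{equation}
\gc(G_{xy})=2n+\sum_p(x_p-y_p)_+ .
\end{equation}
Cut the middle edge of the path, and cut the $p$th thread after $x_p$ internal vertices counted from the left. The left part depends only on $x$ and the right part only on $y$. Summing over the states of the $k+1$ left half-edges of the cut shows that the matrix $[Z(G_{xy})]$ has rank at most $2^{k+1}$ for every $\beta$.

A Hamming ball of radius $k/10$ in $\{0,1,2\}^k$ has at most $e^{0.395k}$ points, because $-0.1\ln0.1-0.9\ln0.9+0.1\ln2<0.395$. Choose words greedily at mutual distance above $k/10$, and keep those with the most frequent coordinate sum. This gives a set $\mathcal C$ with
\begin{equation}
|\mathcal C|\ge\frac{3^ke^{-0.395k}}{2k+1}>2^{k+1}
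\end{equation}
for large $k$, since $\ln(3/2)>0.405$. For distinct $x,y\in\mathcal C$, the equality of coordinate sums gives $\gc(G_{xy})\ge2n+k/20$. On the diagonal, $\gc(G_{xx})=2n$.

Suppose that on $\mathcal C\times\mathcal C$ every diagonal energy were smaller than every off-diagonal energy. The product of the diagonal entries would then dominate the determinant as $\beta\to\infty$, contradicting the rank bound. Hence $E(G_{xy})\le E(G_{zz})$ for some $x\ne y$ and $z$ in $\mathcal C$. Letting $n\to\infty$ gives $a_-(2+(\Delta-3)/20)\le2a_+$.
\end{proof}

For $\Delta=4$, the two graphs in the last step have $O(n)$ vertices and their backbone sizes differ by at least $n/20-O(1)$. We may let $g$ grow slowly with $n$. So no two-state model has $E=\gc+o(N)$ on all locally tree-like sequences, whereas the three-state pointer model does.

\section{General graphs}
\label{sec:general}

The flow model spends $q-2$ states on connectivity and two on domination. Theorem~\ref{thm:girth} leaves room for a model in which some states serve both purposes. Our main result rules out any gain of this kind.

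\begin{theorem}
\label{thm:exact}
For $q\ge12$, the smallest distortion of a non-negative $q$-state local model on connected simple graphs is exactly $q/(q-2)$.
\end{theorem}

The upper bound is Proposition~\ref{prop:flow}, and the lower bound is proved in Appendix~\ref{app:exact}. There we attach many triangles to each bead of a ring. A model of small distortion needs three distinct states for the three edges of these triangles. If the ring uses more than $q-2$ states, it shares states with the triangles, and swaps then break it into too many pieces. Some restriction on $q$ is necessary, since the pointer model has distortion at most $5/3$, which is below $q/(q-2)$ for $q=3,4$.

Swaps give no bound when weights can cancel, because a configuration of low energy may then leave no trace in $Z$. We replace them by a linear identity between partition functions. Identities of this general type characterize vertex models~\cite{DGLRS}. We need one in which all graphs are simple and connected, and all but one have large backbones.

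\begin{theorem}
\label{thm:complex}
Every $q$-state local model with complex weights has distortion at least $1+2/(q+2)$ on connected simple graphs, and even on the planar ones.
\end{theorem}

\begin{proof}
Let $p_\ell=\lambda_1^\ell+\dots+\lambda_q^\ell$. The polynomials $p_3,\dots,p_{q+2}$ have no common zero other than $\lambda=0$. Indeed, the multiplicities of the distinct nonzero $\lambda_i$ would solve a nonsingular homogeneous Vandermonde system. By the Nullstellensatz, the ideal of these polynomials contains all monomials of large degree. By induction on the degree, $\mathbb C[\lambda]$ is then a finitely generated module over $B=\mathbb C[p_3,\dots,p_{q+2}]$.

Since $B$ is Noetherian, the submodule generated by all $p_\ell$ with $\ell\ge3$ is generated by $p_3,\dots,p_L$ for some $L=L(q)\ge q+2$. Taking homogeneous parts, we get for every $n\ge3$ an identity
\begin{equation}
p_n=\sum_\mu c_\mu\,p_{\mu_1}p_{\mu_2}\cdots
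\label{eq:power}
\end{equation}
with constant coefficients. Each $\mu$ here is a partition of $n$ into parts between $3$ and $L$, of which at most one exceeds $q+2$. Its number of parts $k(\mu)$ is therefore at least $(n-L)/(q+2)$.

Let $G_\mu$ consist of cycles of $0$-threads with $\mu_1,\mu_2,\dots$ beads, together with one further bead, the hub, joined to each of the other $n$ beads by a $2$-thread. This graph is simple, connected and planar. Lemma~\ref{lem:bead} gives
\begin{equation}
\gc(G_\mu)=n+1+2k(\mu).
\label{eq:hub}
\end{equation}

Fix $\beta$. Let $M_s$ be the $q\times q$ transfer matrix of one cycle bead and the following cycle edge, summed over the bead's leaf and long thread, when the hub end of that thread has state $s$. Put $M(u)=\sum_su_sM_s$ with commuting variables $u_s$. After summation over its leaf, the hub has a weight $\widetilde W(s_1,\dots,s_n)$ that is symmetric. So there is a linear functional $\mathcal L$ on homogeneous polynomials of degree $n$ with $\mathcal L(u_{s_1}\cdots u_{s_n})=\widetilde W(s_1,\dots,s_n)$. Expanding the traces shows that
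\begin{equation}
Z(G_\mu)=\mathcal L\Bigl(\prod_i\tr M(u)^{\mu_i}\Bigr).
\end{equation}
Apply Eq.~(\ref{eq:power}) to the eigenvalues of $M(u)$, and then apply $\mathcal L$. We obtain
\begin{equation}
Z(G_{(n)})=\sum_\mu c_\mu Z(G_\mu),
\label{eq:identity}
\end{equation}
where the $c_\mu$ do not depend on $\beta$. Hence $E(G_\mu)\le E(G_{(n)})$ for some $\mu$ in the sum. Using Eq.~(\ref{eq:hub}) and letting $n\to\infty$ gives $a_-(1+2/(q+2))\le a_+$.
\end{proof}

Reference~\cite{HZ} suggests applying the same strategy to Hamiltonian cycles, and Eq.~(\ref{eq:identity}) limits this too in the worst case. Its proof is unchanged if we omit the leaves and join the hub to the cycles by single edges. Then $G_{(n)}$ is a wheel, which is Hamiltonian, while no $G_\mu$ in the sum has a cycle longer than $L(q)+1$. Every $q$-state model gives one of these graphs an energy no higher than that of the wheel.

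\section{Conclusion}

The five-state model of Habibulla and Zhou can be improved in two directions, and both have a definite limit. For the ground-state energy density of locally tree-like graphs, five states can be reduced to three and no further. On general graphs, $q\ge12$ states with non-negative weights achieve distortion $q/(q-2)$ and no better, and complex weights save at most four states.

The lower bounds are worst-case statements about models without vertex identifiers or quenched random fields. They do not address the accuracy of the replica-symmetric approximation on a particular random ensemble. The exact optimum remains open for non-negative weights with $3\le q\le11$, and for complex weights with $q\ge3$.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}

We first remove short cycles by a switching argument in the style of Ref.~\cite{ES}. Take a large number of copies of $H$ with its configuration. Swapping the first edges of two copies of the same long thread preserves the clusters, the degrees, the energy and $\Phi$. Among the graphs obtainable by such swaps, choose one of largest girth $h$ and, subject to this, with the fewest cycles of length $h$.

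Suppose $h<g$. A cycle of length $h$ then contains a long thread, with first edge $u\to v$ say. The degrees are bounded and there are many copies, so another copy of this thread has its first edge $u'\to v'$ at distance more than $g$ from $u\to v$. Swap these two edges. A cycle through a new edge is of one of two kinds. It may contain an old path from $\{u,v\}$ to $\{u',v'\}$, and then it is longer than $g$. Otherwise it consists of both new edges, an old path from $u$ to $v$, and an old path from $u'$ to $v'$, and then its length is at least $2h$. We have destroyed a cycle of length $h$ and created none of length at most $h$, a contradiction. So $h\ge g$.

Let $Q$ be a component of the chosen graph, and let $\mathcal E(Q)$ be the energy of its configuration. The multigraph whose vertices are the clusters of $Q$ and whose edges are the long threads has minimum degree at least two. Hence some long thread lies on a cycle of $Q$. Take $r$ copies of $Q$ and redirect this thread from each copy to the next, cyclically. The result $Q_r$ is a connected cover of $Q$, so it belongs to our class. We have $E(Q_r)\le r\mathcal E(Q)$, and $\gc(Q_r)=r\Phi(Q)-2$ by Lemma~\ref{lem:bead}. Letting $r\to\infty$ gives $\mathcal E(Q)\ge a_-\Phi(Q)$. Summing over the components $Q$ proves the lemma.

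\section{The lower bound in Theorem~\ref{thm:exact}}
\label{app:exact}

\subsection{Reduction to one necklace}

Fix $\varepsilon>0$ and a positive multiple $R$ of $20$. A \emph{necklace} is a directed ring of beads joined by $0$-threads, in which each bead $w$ also carries $(8R+1)q^6$ triangles. A triangle is a directed $2$-thread $w\to x\to y\to w$.

A necklace with a large number $n$ of beads is simple and has $\gc=n$. It therefore has a configuration with energy per bead at most $a_++\varepsilon$. Split its ring by swaps as far as possible, and keep a piece of least energy per bead. We obtain a necklace $\mathcal N$ with $\ell\le q$ beads, whose ring edges have distinct tail states, and whose energy per bead is at most $a_++\varepsilon$.

We shall apply swaps to copies of $\mathcal N$ to build a bead graph $H$ with three properties: its clusters are simple graphs, every bead keeps a triangle, and
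\begin{equation}
\frac{\Phi(H)}{n(H)}\ge1+\frac{2}{q-2}\cdot\frac{R}{R+2}.
\label{eq:goal}
\end{equation}
Lemma~\ref{lem:cover} with $g=3$ then shows that $(a_++\varepsilon)/a_-$ is at least the right-hand side. The theorem follows by letting $\varepsilon\to0$ and $R\to\infty$.

If $3\le\ell\le q-2$, take $H=\mathcal N$. If $\ell\le2$, join copies of $\mathcal N$ into a ring of four beads. From now on $\ell\in\{q-1,q\}$, so \emph{at most one state is absent from the tails of the ring}.

\subsection{Levels}

A triangle has six half-edges. At each bead $w$ of $\mathcal N$ we can thus fix $8R+1$ triangles with identical states, and only these triangles will be used. Give their three edges, in order, the \emph{levels} $0,1,2$. Let $s_i(w)$ be the tail state at level $i$, and put $S_i=\{s_i(w):w\text{ a bead of }\mathcal N\}$.

Suppose $s_i(w)=s_j(w')$ with $i<j$. Swapping the corresponding edges turns two triangles into threads with $2-(j-i)$ and $2+(j-i)$ internal vertices. The second thread contributes at least $1$ to $\Phi$. Take two groups of $R$ copies of $\mathcal N$. For each pair of copies from different groups, make one such swap between $w$ in the first group and $w'$ in the second. The clusters stay simple, and $\Phi/n\ge1+R^2/(2R\ell)\ge1+10/q$, which implies Eq.~(\ref{eq:goal}).

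We may therefore assume that $S_0,S_1,S_2$ are disjoint. Call a ring edge an \emph{$i$-edge} if its tail state lies in $S_i$. If a ring edge has tail state $s_i(w)$, denote it by $e_i(w)$ and call $w$ an \emph{owner} of it.

\subsection{Cutting the ring}

Let $u\to v$ be an $i$-edge in some copy of $\mathcal N$. Let $w$ be an owner, and let $w',w''$ be any copies of $w$, possibly equal. Swapping the middle edges of a triangle at $w'$ and another triangle at $w''$ produces a $2$-thread from $w'$ to $w''$ and a $2$-thread back. Now swap the level-$i$ edge of the first of these with $u\to v$. The effect of this \emph{cut} is as follows:
\begin{quote}
The edge $u\to v$ disappears, $v$ is joined to $w'$ by an $i$-thread, and $u$ is joined to $w''$ by a $(2-i)$-thread.
\end{quote}
This rule is invariant under reversing the ring and exchanging the levels $0$ and $2$.

Take $R$ working copies and two spare copies of $\mathcal N$. We cut each working ring into arcs at no more than four edges. This uses at most $8R$ triangles in total, so every bead keeps one. Unless stated otherwise, $w'$ lies in the first spare copy and $w''$ in the second. This default choice creates no loops or multiple edges.

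Count those components in $c_0+c_1$ that avoid the spare copies, and call this number divided by $R$ the \emph{score}. Equation~(\ref{eq:goal}) holds if the score is at least $2\ell/(q-2)$. Since $q\ge12$, a score of $12/5$ always suffices, and $9/4$ suffices if $\ell=q-1$.

\subsection{All states of $S_0\cup S_2$ occur on the ring}

Choose a $0$-edge $e$ and a later $2$-edge $e'$ with no $0$-edge or $2$-edge between them. Let $w$ be a bead between them. Let $Y$ be the arc running forward from $e_0(w)$ to $e_2(w)$.

Suppose $w\in Y$. Cut $e_0(w)$ and $e_2(w)$ with owner $w$. The complementary arc receives $2$-threads at both ends, so it contributes $1$ to each of $c_0$ and $c_1$. Arrange the working copies in groups of five, indexed by $t\in\mathbb Z_5$. Join the first bead of $Y$ in copy $t$ to $w$ in copy $t+1$, and its last bead to $w$ in copy $t+2$. These ten $0$-threads join ten different pairs of copies, so the five copies of $Y$ form one simple cluster. The score is $2+2/5$.

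Suppose $w\notin Y$. By the choice of $e$ and $e'$, the edges $e_0(w),e_2(w),e,e'$ are distinct and occur in this cyclic order. Cut all four. Two of the four arcs run from a $2$-edge to a $0$-edge, and these receive $2$-threads at both ends. The score is $4$.

\subsection{A state of $S_0\cup S_2$ is absent}

Now $\ell=q-1$, and all other states occur as tail states on the ring. By the symmetry of the cutting rule we may assume that the absent state lies in $S_2$. Then $e_0(w)$ and $e_1(w)$ exist for every bead $w$. Let $k=|S_1|$ be the number of $1$-edges.

If $k\ge3$, cut three $1$-edges. Each of the three arcs contributes $1$ to $c_0$, so the score is $3$.

If $k\le2$, let $w_1,\dots,w_k$ be the tails of the $1$-edges. Let $Y_j$ be the arc running forward from $e_0(w_j)$ to the next $1$-edge. Its last bead is $w_{\phi(j)}$ for some map $\phi$ of $\{1,\dots,k\}$ into itself. This map has a cycle of length one or two, so there are indices $j_t$, $t\in\mathbb Z_4$, with $\phi(j_t)=j_{t+1}$.

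Arrange the working copies in groups of four. In copy $t$, cut all $1$-edges and also $e_0(w_{j_t})$, the latter with owner $w_{j_t}$. Join the first bead of $Y_{j_t}$ to the last bead of $Y_{j_{t-1}}$ in copy $t-1$, which is a copy of this owner. These four arcs form one simple ring of $0$-threads. The other $k$ arcs in each copy receive no $0$-threads. The contribution of $c_0$ to the score is thus $k+1/4$, which settles the case $k=2$.

If $k=1$, every bead owns the single $1$-edge. Let $X$ be the arc complementary to $Y_1$. Its last bead receives a $2$-thread. If $X$ has at least two beads, attach the $1$-thread of its first bead to another bead of the same copy of $X$. Then $X$ also contributes to $c_1$, and the score is $9/4$.

Finally, suppose $X$ is a single bead. Instead of using groups of four, close each copy of $Y_1$ into its own ring of $\ell-1$ beads. Attach the $1$-thread of its last bead to another bead of this ring. Then $Y_1$ contributes $2$ and $X$ contributes $1$, so the score is $3$. This covers all cases and proves Eq.~(\ref{eq:goal}).

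\end{document}
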